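\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\stab}{\epsilon_{\mathrm{stab}}}
\newcommand{\opt}{\epsilon_{\mathrm{opt}}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\Al}{A^{\mathrm{last}}}
\newcommand{\Aa}{A^{\mathrm{avg}}}
\newcommand{\lc}{\ell_{\mathrm{c}}}
\newcommand{\lsc}{\ell_{\mathrm{sc}}}

\title{Short Proofs of the Stability and Optimization Error Bounds\\
of Stochastic Gradient Descent for Pairwise Learning}
\author{Claude}
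\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Shen, Yang, Ying and Yuan on stochastic gradient descent (SGD) for pairwise learning. The result has two parts. The first bounds the stability of SGD for convex, strongly convex and non-convex losses. We deduce all cases from one inequality that holds on every sample path, using only that each sampled index is uniform. The second says that stability and optimization error cannot both be small. We prove it in three lines from fair random labels, with better constants and without minimax theory or hypothesis testing. The accompanying minimax and optimization lower bounds also receive short direct proofs. Two of the original statements need small corrections in the non-convex setting, as we show by examples.
\end{abstract}

\section{Introduction}

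In \emph{pairwise learning}, a model $\bw$ is scored on two examples at a time by a loss $\ell(\bw,z,z')$. Ranking, AUC maximization and metric learning are of this type. A standard version of SGD for such problems \cite{Kar,Wang} compares each new example with all earlier ones, so a single training point can enter every later update.

The main result of Shen, Yang, Ying and Yuan \cite{SYYY} on this algorithm has two parts. Firstly, SGD on $n$ examples is uniformly stable, with explicit bounds of order $1/n$, whether it samples with replacement or by random permutations. Secondly, over the $\beta$-smooth losses on a domain of diameter $|\Omega|$, its worst-case stability and optimization error obey the trade-off
\begin{equation}\label{eq:original}
2\mathcal{E}_{\mathrm{stab}}+\mathcal{E}_{\mathrm{opt}}\ \ge\
\frac{3\beta|\Omega|^2}{128\sqrt{6n}}\quad\text{(convex)},\qquad
2\mathcal{E}_{\mathrm{stab}}+\mathcal{E}_{\mathrm{opt}}\ \ge\
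\frac{\beta|\Omega|^2}{32n}\quad\text{(strongly convex)}.
\end{equation}
Their proof of the first part has a separate case analysis for each sampling rule, followed by a conditional form of the resulting recursion. Their proof of the second reduces it to a minimax problem, which is solved by Le Cam's method.

\medskip
\noindent{\bf Main Contribution.}
Our first contribution is a single stability bound (Theorem \ref{thm:main}), from which the convex, strongly convex and non-convex bounds follow by substitution. Its proof takes one expectation and conditions on nothing, so the two sampling rules need not be distinguished. It also covers the averaged iterate in the two cases left open in \cite{SYYY}, namely strongly convex losses with decaying steps and non-convex losses.

Our second contribution is a direct proof of the trade-off (Theorem \ref{thm:tradeoff}). Generalization error plus optimization error equals the sum of two nonnegative terms: the excess risk, and the gap between the minimal population risk and the expected minimal empirical risk. The proofs in \cite{CJY,SYYY} discard the gap and bound the excess risk, which depends on the algorithm. We discard the excess risk instead. The gap does not involve the algorithm, and for fair labels it is a moment of a sum of random signs. This removes the biased distributions, the piecewise loss, the reduction to testing and the Kullback--Leibler estimate. The minimax bounds are no longer needed, but we recover them from the same moments (Theorem \ref{thm:minimax}).

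Our bounds are at least as strong as those stated in \cite{SYYY}, with two exceptions where the original statement is false. The non-convex bound was derived there by omitting lower-order terms. We prove it for all $T$ with an extra $1/n$, and exactly as stated for all large $T$. The auxiliary one-step recursion can fail for expanding updates under random permutations, and we prove it in every other case. Section \ref{sec:examples} gives both counterexamples.

\medskip
\noindent{\bf Related Work.}
Uniform stability was introduced in \cite{BE}, and extended to randomized algorithms in \cite{EEP} and to pairwise losses in \cite{AN}. Coupling two runs of SGD, and using that they agree for an initial period, are ideas of Hardt, Recht and Singer \cite{HRS}. The work closest to our stability proof is that of Yang et al.\ \cite{YLWYY}. For SGD that pairs consecutive examples, they bound the distance between the runs by indicator variables and postpone the expectation; see also \cite{LLK}, and \cite{YLLY} for the present algorithm with non-smooth losses. We borrow this device, and in the convex case our argument is essentially theirs. We add that the initial period can be absorbed into the same inequality, which settles all cases and both sampling rules together. That the sampling schedule hardly matters in pointwise learning was shown in \cite{NKK}.

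The trade-off goes back to Chen, Jin and Yu \cite{CJY}. The proofs of it known to us follow their minimax argument, to which later work such as \cite{AK} also refers. Our ingredients are classical in other settings. Random signs give the standard regret lower bounds in online learning \cite{CL}, and averaging over unseen labels is the no-free-lunch argument \cite[Chapter 5]{SB}. The flat quadratic in Theorem \ref{thm:opt} is not new either: it is used for constant step sizes in \cite[Appendix D.2]{ZTZ}, and a linear variant appears in \cite[Appendix D]{Livni}. No result from these works is assumed below.

\medskip
\noindent{\bf Organization of this paper.}
Section \ref{sec:prelim} fixes notation. Sections \ref{sec:stab} and \ref{sec:tradeoff} prove the stability bounds and the trade-off. Section \ref{sec:examples} contains the two examples and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

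Let $S=(z_1,\dots,z_n)$, with $n\ge2$ and $z_i=(x_i,y_i)$, be an i.i.d.\ sample from a distribution $D$ on $\mathcal{X}\times\mathcal{Y}$, where $\mathcal{X}$ is a Euclidean domain and $\mathcal{Y}\subseteq\R$. Models lie in a closed convex set $\Omega\subseteq\R^d$ that contains $0$ and has nonempty interior. The loss is nonnegative and continuously differentiable in $\bw$. It is \emph{$L$-Lipschitz} if $\|\nabla\ell\|\le L$, and \emph{$\beta$-smooth} if $\nabla\ell$ is $\beta$-Lipschitz. These properties, like convexity, refer to $\bw\in\Omega$ and are required for all $z,z'$. The population and empirical risks are
\[
R(\bw)=\E_{z,z'\sim D}\,\ell(\bw,z,z'),\qquad
R_S(\bw)=\frac{2}{n(n-1)}\sum_{i<j}\ell(\bw,z_i,z_j).
\]

\subsection{SGD for Pairwise Learning}

Let $\xi_1,\xi_2,\dots$ be random indices, independent of $S$, \emph{each of which is uniform on $\{1,\dots,n\}$}. Their joint law is arbitrary. This includes both rules of \cite{SYYY}: independent indices (\emph{random selection}) and a fresh permutation in every epoch (\emph{random permutation}). SGD starts at $\bw_1=0$ and sets $\bw_{t+1}=G_t(\bw_t)$, where
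\begin{equation}\label{eq:sgd}
G_t(\bw)=\Pi_\Omega\Big(\bw-\frac{\alpha_t}{t}\sum_{j=1}^{t}\nabla\ell(\bw,z_{\xi_{t+1}},z_{\xi_j})\Big).
\end{equation}
Here $\alpha_t>0$ and $\Pi_\Omega$ is the Euclidean projection, so $\Omega=\R^d$ gives the unprojected algorithm. The output at time $T\ge2$ is $\Al(S)=\bw_T$ or $\Aa(S)=\frac1T\sum_{t=1}^T\bw_t$.

\subsection{Stability and Optimization Error Decomposition}

\begin{definition}
For a randomized algorithm $A$ with values in $\Omega$, let
\[
\stab(A)=\sup\ \E_A\big[\ell(A(S),z,z')-\ell(A(S'),z,z')\big].
\]
The supremum is over $z,z'$ and over samples $S,S'$ differing in at most one position, with all examples in the support of $D$. For compact $\Omega$, let
\[
\gen(A)=\E\big[R(A(S))-R_S(A(S))\big],\qquad
\opt(A)=\E\big[R_S(A(S))-\min_\Omega R_S\big].
\]
\end{definition}

The quantities $\mathcal{E}_{\mathrm{stab}}$ and $\mathcal{E}_{\mathrm{opt}}$ in \eqref{eq:original} are the suprema of $\stab$ and $\opt$ over all distributions and all losses in the class. The first claim below is well known \cite{AN,SYYY}.

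\begin{lemma}\label{lem:decomp}
We have $|\gen|\le2\stab$, and hence
\begin{equation}\label{eq:decomp}
2\stab+\opt\ \ge\ \gen+\opt\ =\ \E R(A(S))-\E\min_\Omega R_S .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i<j$, and form $S''$ from $S$ by replacing $z_i,z_j$ with independent copies $z,z'$. Then $\E\ell(A(S),z_i,z_j)=\E\ell(A(S''),z,z')$. By two uses of stability, this is within $2\stab$ of $\E\ell(A(S),z,z')=\E R(A(S))$. Now average over $i<j$.
\end{proof}

\section{Stability Analysis of SGD Algorithms}\label{sec:stab}

Throughout this section $\ell$ is $L$-Lipschitz and $\rho=\sup\ell$. We allow $\rho=\infty$, with $0\cdot\infty=0$.

\subsection{One Bound for All Cases}

We first record a standard fact on gradient steps. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:step}
If $\ell$ is $\beta$-smooth, then $G_t$ is $(1+\alpha_t\beta)$-Lipschitz. If $\ell$ is also $\gamma$-strongly convex, where $\gamma=0$ means convex, and $\alpha_t\le2/(\beta+\gamma)$, then $G_t$ is $(1-\alpha_t\gamma)$-Lipschitz.
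\end{lemma}

\begin{theorem}\label{thm:main}
Let $m\ge0$ be an integer. Suppose that $G_t$ is $\eta_t$-Lipschitz for $\max(m,1)\le t<T$, for every sample and index sequence, and put
\[
B_\tau=\sum_{t=\max(m,1)}^{\tau-1}\alpha_t\prod_{s=t+1}^{\tau-1}\eta_s .
\]
Then
\[
\stab(\Al)\le\frac{\rho m+4L^2B_T}{n},\qquad
\stab(\Aa)\le\frac1T\sum_{\tau=1}^T\frac{\rho m+4L^2B_\tau}{n}.
\]
\end{theorem}

\begin{proof}
Let $S,S'$ differ at position $i$. Run SGD on both with the same indices, and let $\delta_t=\|\bw_t-\bw_t'\|$. Put $I_j=\mathbf{1}\{\xi_j=i\}$ and $X_t=\frac1t\sum_{j=1}^t(I_{t+1}+I_j)$. At any fixed $\bw$, passing from $S$ to $S'$ changes the $j$-th gradient in \eqref{eq:sgd} by at most $2L(I_{t+1}+I_j)$. By the triangle inequality,
\begin{equation}\label{eq:path}
\delta_{t+1}\le\eta_t\delta_t+2L\alpha_tX_t .
\end{equation}
It follows that, for every index sequence,
\begin{equation}\label{eq:key}
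|\ell(\bw_T,z,z')-\ell(\bw_T',z,z')|\ \le\ \rho\sum_{j=1}^m I_j+2L^2\sum_{t=\max(m,1)}^{T-1}\alpha_tX_t\prod_{s=t+1}^{T-1}\eta_s .
\end{equation}
Indeed, if one of $I_1,\dots,I_m$ equals $1$, the first term suffices. Otherwise the runs agree up to time $\max(m,1)$, and iterating \eqref{eq:path} shows that the second term bounds $L\delta_T$. Now take expectations, using $\E I_j=1/n$ and $\E X_t=2/n$. For $\Aa$, replace $L\delta_T$ by $\frac LT\sum_{\tau\le T}\delta_\tau$ in this argument.
\end{proof}

\subsection{Convex case}

\begin{corollary}\label{cor:convex}
If $\ell$ is convex and $\beta$-smooth and $\alpha_t\le2/\beta$, then
\[
\stab(\Al)\le\frac{4L^2}{n}\sum_{t=1}^{T-1}\alpha_t,\qquad
\stab(\Aa)\le\frac{4L^2}{nT}\sum_{\tau=2}^T\sum_{t=1}^{\tau-1}\alpha_t .
\]
\end{corollary}

\begin{proof}
Take $m=0$ and $\eta_t=1$.
\end{proof}

\subsection{Strongly convex case}

\begin{corollary}\label{cor:sc}
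Let $\ell$ be $\beta$-smooth and $\gamma$-strongly convex with $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\alpha_t=\alpha\le2/(\beta+\gamma)$ and $\eta=1-\alpha\gamma/2$, then
\[
\stab(\Al)\le\frac{8L^2}{\gamma n}(1-\eta^{T-1}),\qquad
\stab(\Aa)\le\frac{8L^2}{\gamma nT}\sum_{\tau=2}^T(1-\eta^{\tau-1}).
\]
\item[(b)] If $\alpha_t=2/(\gamma t)$, $k=\lceil\beta/\gamma\rceil$ and $T\ge k+1$, then both outputs satisfy
\[
\stab\le\frac{8L^2}{\gamma n}\Big(1-\frac{k}{T-1}\Big)+\frac{\rho(k+1)}{n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $m=0$ and $\eta_t=\eta$, so that $B_\tau=\frac2\gamma(1-\eta^{\tau-1})$. For (b), take $m=k+1$. When $t\ge m$ we have $\alpha_t\le2/(\beta+\gamma)$, so we may use $\eta_t=1-1/t$. The products telescope, and every summand of $B_\tau$ equals $\frac{2}{\gamma(\tau-1)}$. Hence $B_\tau\le\frac2\gamma(1-\frac{k}{T-1})$ for all $\tau\le T$.
\end{proof}

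\subsection{Non-convex case}

\begin{corollary}\label{cor:nc}
Let $\ell\in[0,1]$ be $\beta$-smooth and let $\alpha_t\le c/t$. Put $q=\beta c$ and $\nu=(4cL^2)^{\frac1{1+q}}(T-1)^{\frac q{1+q}}$. Then both outputs satisfy
\[
\stab\le\frac{1+(1+1/q)\nu}{n}.
\]
\end{corollary}

\begin{proof}
Take $m=\lfloor\nu\rfloor+1$ and $\eta_t=1+q/t$. Since $\prod_{s=t+1}^{T-1}\eta_s\le((T-1)/t)^q$, the $t$-th summand of $4L^2B_\tau$ is at most $(\nu/t)^{1+q}$. Thus, for $\tau\le T$,
\[
m+4L^2B_\tau\le1+\sum_{t\ge1}\min\{1,(\nu/t)^{1+q}\}
\le1+\int_0^\infty\min\{1,(\nu/t)^{1+q}\}\,dt=1+\Big(1+\frac1q\Big)\nu .\qedhere
\]
\end{proof}

This completes the stability bounds. The two remarks below serve only for comparison with \cite{SYYY}.

\begin{remark}\label{rem:nc}
The bound stated in \cite[Section 3.4]{SYYY} is $(1+1/q)\nu/(n-1)$. It can fail for small $T$ (Section \ref{sec:ex1}), but it holds, even with denominator $n$, once $\nu\ge2+3q$. Indeed, the second term of \eqref{eq:key} is used only when $I_1=\dots=I_m=0$, so these indicators may be deleted from $X_t$. This multiplies $\E X_t$ by $1-\frac{m}{2t}$, and lowers the bound in the last display by
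\[
\sum_{t\ge m}\frac{m}{2t}\Big(\frac\nu t\Big)^{1+q}\ge\frac{\nu(\nu/m)^q}{2+2q}\ge\frac{\nu-q}{2+2q}\ge1 .
\]
Here we compared the sum with an integral and used $(\nu/m)^q\ge(1+1/\nu)^{-q}\ge1-q/\nu$.
\end{remark}

\begin{remark}\label{rem:rec}
In our indexing, the recursion of \cite[Section 3.1]{SYYY} reads
\begin{equation}\label{eq:rec}
\E\delta_{t+1}\le\Big(\frac{\min(\eta_t,1)}{n}+\Big(1-\frac1n\Big)\eta_t\Big)\E\delta_t+\frac{4L\alpha_t}{n}.
\end{equation}
For $\eta_t\le1$ this is the expectation of \eqref{eq:path}. For $\eta_t>1$, the trivial bound $\delta_{t+1}\le\delta_t+2L\alpha_t$ lets us replace $\eta_t$ by $1$ in \eqref{eq:path} whenever $I_{t+1}=1$. Under random selection $I_{t+1}$ is independent of $\delta_t$, and \eqref{eq:rec} follows. In the remaining case \eqref{eq:rec} can fail (Section \ref{sec:ex2}).
\end{remark}

\section{Trade-off between Stability and Optimization Error}\label{sec:tradeoff}

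Now let $\Omega$ be compact with diameter $|\Omega|=2r$, and let $\mathcal{Y}=\{-1,1\}$, as in the lower bounds of \cite{SYYY}. Choose two points $\bo\pm\bv$ of $\Omega$ with $\|\bv\|=r$. Every $\bw\in\Omega$ is within $2r$ of both, so $|\langle\bv,\bw-\bo\rangle|\le r^2$. For $|\theta|\le1$ define
\[
F_\theta(\bw)=\beta r^2+\frac\lambda2\|\bw-\bo\|^2-\beta\theta\langle\bv,\bw-\bo\rangle,
\qquad \ell(\bw,z,z')=F_{(y+y')/2}(\bw).
\]
The choice $\lambda=0$ gives a convex loss $\lc$. The choice $\lambda=\beta$ gives a loss $\lsc$ that is $\gamma$-strongly convex for every $\gamma\le\beta$. Both are nonnegative and $\beta$-smooth.

Since $F_\theta$ is affine in $\theta$, we have $R=F_{\E y}$ and $R_S=F_{\bar y}$, where $\bar y$ is the mean label of $S$. The minimum of $F_\theta$ is attained at one of $\bo\pm\bv$ for $\lc$, and at $\bo+\theta\bv$ for $\lsc$. Therefore
\begin{equation}\label{eq:min}
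\min_\Omega F_\theta=\beta r^2(1-\varphi(\theta)),\qquad
\varphi(\theta)=|\theta|\ \text{ for }\lc,\qquad \varphi(\theta)=\theta^2/2\ \text{ for }\lsc .
\end{equation}
We write $s_k$ for a sum of $k$ independent fair signs. It satisfies
\begin{equation}\label{eq:moments}
\E s_k^2=k,\qquad \sqrt{k/3}\le\E|s_k|\le\sqrt k .
\end{equation}
The lower bound follows from $\E s_k^4\le3k^2$ and H\"older's inequality $(\E s_k^2)^3\le(\E|s_k|)^2\,\E s_k^4$.

\begin{theorem}\label{thm:tradeoff}
Let the label be a fair sign under $D$. Then every randomized algorithm with values in $\Omega$ satisfies
\[
2\stab+\opt\ge\frac{\beta|\Omega|^2}{4\sqrt{3n}}\quad\text{for }\lc,\qquad
2\stab+\opt\ge\frac{\beta|\Omega|^2}{8n}\quad\text{for }\lsc .
\]
In particular, \eqref{eq:original} holds for both outputs of SGD.
\end{theorem}

\begin{proof}
Here $R=F_0\ge\beta r^2$, and $\bar y$ has the law of $s_n/n$. So \eqref{eq:decomp} and \eqref{eq:min} give $2\stab+\opt\ge\beta r^2\,\E\varphi(s_n/n)$. By \eqref{eq:moments}, this expectation is at least $1/\sqrt{3n}$ for $\lc$ and equals $1/(2n)$ for $\lsc$.
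\end{proof}

\subsection{Minimax Lower Bounds}

In \cite{SYYY} the right-hand sides of \eqref{eq:original} are also shown to bound the minimax excess risk
\[
\mathcal{M}(\ell)=\inf_{\widetilde{\bw}}\sup_D\ \E\big[R(\widetilde{\bw}(S))-\min_\Omega R\big],
\]
where $\widetilde{\bw}$ ranges over estimators with values in $\Omega$, the domain of the loss. For a convex loss in the class, the link $2\mathcal{E}_{\mathrm{stab}}+\mathcal{E}_{\mathrm{opt}}\ge\mathcal{M}(\ell)$ used there follows from \eqref{eq:decomp}, since $\E\min R_S\le\min R$ and $\E_AR(A(S))\ge R(\E_AA(S))$. The minimax bounds themselves follow from \eqref{eq:min} and \eqref{eq:moments}.

\begin{theorem}\label{thm:minimax}
We have $\displaystyle\mathcal{M}(\lc)\ge\frac{\beta|\Omega|^2}{48\sqrt n}$ and $\displaystyle\mathcal{M}(\lsc)\ge\frac{\beta|\Omega|^2}{32n}$.
\end{theorem}

\begin{proof}
Label $N\ge n$ distinct points of $\mathcal{X}$ by independent fair signs $\sigma_1,\dots,\sigma_N$, and let $D$ be uniform on these examples. Then $R=F_\theta$ with $\theta=\frac1N\sum_j\sigma_j$. Condition on which points are sampled, which is independent of the signs, and fix a set $K$ of exactly $n$ points containing them. The estimator does not depend on the signs outside $K$. Averaging over these signs gives $\E F_\theta(\widetilde{\bw})=\E F_{\theta'}(\widetilde{\bw})\ge\E\min F_{\theta'}$, where $\theta'=\frac1N\sum_{j\in K}\sigma_j$. By \eqref{eq:min}, the excess risk averaged over $D$ is therefore at least
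\[
\beta r^2\big(\E\varphi(s_N/N)-\E\varphi(s_n/N)\big).
\]
For $\lc$ take $N=12n$. By \eqref{eq:moments} the bracket is at least $(2\sqrt n-\sqrt n)/(12n)=1/(12\sqrt n)$. For $\lsc$ take $N=2n$. The bracket then equals $(N-n)/(2N^2)=1/(8n)$.
\end{proof}

The convex constants do not depend on using a steeper loss than \cite{SYYY}. The loss $\lc/2$ has the same Lipschitz constant $\beta|\Omega|/4$ as the one used there, and still $1/96>3/(128\sqrt6)$.

\subsection{Optimization Lower Bounds for SGD}

The convex optimization bound of \cite[Section 4.2]{SYYY} is obtained by maximizing a consequence of \eqref{eq:original} over $n$, on the premise that the worst-case optimization error does not depend on $n$. A direct argument avoids this premise. That section restricts the losses by $\sup_{z,z'}\min_\Omega\|\nabla\ell\|\le b$. The losses used below satisfy this with $b=0$.

\begin{theorem}\label{thm:opt}
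For any step sizes there is a convex $\beta$-smooth loss such that, for every $n$ and $D$, both outputs of SGD satisfy
\[
\opt\ge\frac{\mu|\Omega|^2}{32},\qquad \mu=\min\Big\{\beta,\ \frac{1}{2\sum_{t<T}\alpha_t}\Big\}.
\]
In particular, if $\alpha_t=c/T^a$ or $\alpha_t=c/t^a$ with $0\le a<1$, then $\opt\ge C/T^{1-a}$ for all $T\ge2$, where $C=\frac{|\Omega|^2}{32}\min\{\beta,\frac{1-a}{2c}\}$.
\end{theorem}

\begin{proof}
One of the points $\bo\pm\bv$ has norm at least $r$. Call it $\bu$, and let $\ell(\bw,z,z')=\frac\mu2\|\bw-\bu\|^2$. By induction the projection is inactive and $\bw_t=p_t\bu$, where $p_{t+1}=p_t+\mu\alpha_t(1-p_t)$ and $0\le p_t\le\mu\sum_{j<t}\alpha_j\le\frac12$ for $t\le T$. Both outputs are thus at distance at least $r/2$ from $\bu$, so $\opt\ge\mu r^2/8$. The last claim follows from $\sum_{t<T}\alpha_t\le cT^{1-a}/(1-a)$.
\end{proof}

For the strongly convex class, note that $\lsc$ is $L$-Lipschitz with $L=\beta|\Omega|+b$. With a constant step $\alpha\le2/(\beta+\gamma)$, Theorem \ref{thm:tradeoff} and Corollary \ref{cor:sc}(a) give, for both outputs,
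\[
\opt\ge\frac{\beta|\Omega|^2}{8n}-\frac{16L^2}{\gamma n}\Big(1-\Big(1-\frac{\alpha\gamma}2\Big)^{T-1}\Big).
\]
This is the bound of \cite{SYYY} with $8$ in place of $32$. Their companion bound for $\alpha_t=2/(\gamma t)$ holds trivially in the range $T\ge2+\lceil\beta/\gamma\rceil$ that its proof covers. Its right-hand side is negative there, because $(1+\beta/\gamma)\frac{\ln T}{T}<\ln(3+\beta/\gamma)$ and $L\ge\beta|\Omega|$.

\section{Examples}\label{sec:examples}

The following examples show that the restrictions in Remarks \ref{rem:nc} and \ref{rem:rec} cannot simply be dropped.

\subsection{The Additive Term in the Non-convex Bound}\label{sec:ex1}

Let $\Omega=\R$, $y\in\{-1,1\}$ and $\ell(\bw,z,z')=\frac12(1+yy'\sin\bw)$. Then $L=\frac12$, and $\ell$ is $\beta$-smooth for every $\beta\ge\frac12$. Take $T=2$ and $\alpha_1=c=\pi$, so that $\bw_2=-\frac\pi2y_{\xi_1}y_{\xi_2}$. On a test pair with equal labels, the loss of $\bw_2$ is $\mathbf{1}\{y_{\xi_1}\ne y_{\xi_2}\}$. Flipping one label of an all-positive sample gives $\stab(\Al)\ge2/n$ under random permutation, and $\stab(\Al)\ge2(n-1)/n^2$ under random selection.

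On the other hand, $(1+1/q)\nu=(1+1/q)\pi^{1/(1+q)}\to1$ as $\beta\to\infty$. So the bound $(1+1/q)\nu/(n-1)$ fails under both rules for $n\ge4$ and large $\beta$. Moreover, the additive constant $1$ in Corollary \ref{cor:nc} is best possible.

\subsection{The Recursion under Random Permutation}\label{sec:ex2}

Let $\Omega=[-2,2]$, $n=3$ and $\alpha_1=\alpha_2=1$, and let $S,S'$ have labels $(0,0,1)$ and $(0,0,-1)$. Define a loss with $L=1$ by $\ell(0,z,z')=2$ and
\[
-\nabla\ell(\bw,z,z')=
\begin{cases}
\operatorname{sign}(y+y'), & y+y'\ne0,\\
\max(-1,\min(\bw,1)), & y+y'=0.
\end{cases}
\]
Under random permutation, at most one of the two pairs in $G_2$ has $y+y'=0$, so $\eta_2=\frac32$ is valid for both samples. If $\xi_3=3$ then $(\delta_2,\delta_3)=(0,2)$, and otherwise $(\delta_2,\delta_3)=(2,4)$. The projection is never active. Hence $\E\delta_2=\frac43$ and $\E\delta_3=\frac{30}9$, whereas \eqref{eq:rec} would give $\E\delta_3\le\frac{28}9$. The expectation of \eqref{eq:path} holds here with equality.

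\section{Conclusion}\label{sec:conclusion}

In this paper we derived the stability bounds of \cite{SYYY} from the single pathwise inequality \eqref{eq:key}, and the trade-off from the expected minimum of the empirical risk under fair labels. The first argument applies to any sampling rule with uniform marginals, and the second to any algorithm. The right-hand side of \eqref{eq:key} is linear in the indicators $I_j$, so it may also be a convenient starting point for bounds that hold with high probability.

\appendix
\section{Proof of Lemma \ref{lem:step}}\label{app}

We have $G_t(\bw)=\Pi_\Omega(\bw-\alpha_t\nabla f(\bw))$, where $f$ is an average of losses and so has the same constants $\beta$ and $\gamma$. The projection is $1$-Lipschitz, and the first claim follows from the triangle inequality.

For the second claim, suppose first that $f$ is twice continuously differentiable. The Jacobian $\mathrm{Id}-\alpha_t\nabla^2f$ is symmetric with spectrum in $[1-\alpha_t\beta,\,1-\alpha_t\gamma]$. Its norm is at most $1-\alpha_t\gamma$, because $\alpha_t(\beta+\gamma)\le2$. For general $f$, fix two interior points of $\Omega$ and convolve $f$ with a smooth probability density of small support. Near the segment joining the points this preserves $\beta$ and $\gamma$, and the gradients converge to $\nabla f$ as the support shrinks. Boundary points follow by continuity. \hfill$\Box$

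\end{document}
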